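# A SHARP STORAGE BOUND FOR MINIMIZING CONCAVE FUNCTIONS BY OUTER APPROXIMATION

Claude

*Autonomous unpublished manuscript*

The storage needed by Hoffman's method for concave minimization is studied when cuts may be discarded and recomputed. Problems are accessed through function values, gradients and univariate searches. Runs have at most $k$ steps and no ties, and each cut can be named with $B$ bits. A family of problems in three variables shows that every program which reproduces the answer of the method with $q$ calls needs $\Omega(Bk/\min\{\log\log q,\log k\})$ bits, provided $k^3\le q\le 2^{B/20}$. In every fixed dimension this bound is attained, apart from $O(k\log k)$ bits of indices, once $q$ exceeds a fixed power of $k$. In two variables, $O(B)$ bits suffice.

*Key words:* Concave Programming, Outer Approximation, Storage, Lower Bounds, Pebbling.

## 1. Introduction

The problem under consideration is

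$$\text{P:}\qquad \text{minimize } f(x)\quad\text{over } S=\{x\in\mathbb R^n: g_i(x)\le 0,\ i=1,\dots,m\}.$$

Here $f$ is concave on $\mathbb R^n$, the $g_i$ are convex and continuously differentiable, $S$ is compact, and all $g_i$ are negative at a known point $p$.

Hoffman [8], extending the method of Falk and Hoffman [6], minimizes $f$ over a polytope containing $S$. She then removes the minimizing vertex with a supporting hyperplane of the kind used by Veinott [16], and repeats. She names the growth of the subproblems as one of the two main drawbacks of the method. Both the list of vertices and the list of cuts grow. Since the vertices can be regenerated from the cuts, the essential question is how many cuts must be kept.

Rules for dropping cuts go back to Topkis [15] and to Eaves and Zangwill [5], but they change the iterates. Deleting redundant cuts [10] preserves the iterates, but on a smooth set no supporting cut ever becomes redundant. There is a third possibility. A cut is determined by the $n$ constraints meeting at the vertex which produced it, so it can be discarded and later recomputed.

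Known lower bounds do not settle what this can achieve. The memory bounds for convex optimization [2, 12, 13] apply to all algorithms, but they grow with the dimension rather than with the number of cuts. Results on the difficulty of predicting a particular algorithm, such as [7], place a problem in a complexity class and give no such quantitative answer. No storage bound of the following kind appears to be known for outer approximation.

This paper shows that, in three variables and in the oracle model of Section 2, polynomially many calls can reduce the storage for $k$ cuts by a factor of order $\log\log k$, and by no more. This holds for runs without ties and for word size $B\ge\log^2k$. With up to $2^{B/20}$ calls the saving is still at most of order $\log k$. The lower bound allows arbitrary data structures and uses no complexity hypothesis. Three is the least dimension in which it can hold.

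The result concerns programs which return the answer that the method returns. It does not say that problem P requires much storage, and the problems constructed below are easy to solve by other means.

Section 2 states the algorithm and the model. Section 3 constructs the example and proves the lower bound. Section 4 gives the matching implementations and examines the rule for discarding vertices proposed in [8].

## 2. The algorithm

For $x\in\mathbb R^n$, let $z(x)$ be the point of $S$ on the segment $[p,x]$ which is nearest to $x$. It is found by a univariate search.

*Step 0:* Choose a box $S^0\supseteq S$ and a tolerance $\varepsilon>0$. Set $u^0=f(p)$.

*Step $j$:* Let $x^j$ minimize $f$ over the vertices of $S^{j-1}$. Set $z^j=z(x^j)$ and $u^j=\min\{u^{j-1},f(z^j)\}$. If $|x^j-z^j|<\varepsilon$ or $u^j-f(x^j)<\varepsilon$, stop with the *answer* $x^j$. Otherwise take a constraint $g_i$ binding at $z^j$, and obtain $S^j$ by adding to $S^{j-1}$ the cut
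$$\nabla g_i(z^j)^T(x-z^j)\le0 .$$

**Definitions.** A family of problems with common $S^0$, $p$ and $\varepsilon$ has *length $k$ and word size $B$* if:

- on each member the algorithm stops within $k$ steps, with no tie in the choice of a vertex or of a binding constraint;
- all cuts made on all members belong to one list of at most $2^B$ inequalities.

The second condition holds, for instance, if each cut can be written with $B$ bits.

A *program with $M$ bits and $q$ calls* has a state consisting of an $M$-bit memory and the number of calls made so far. Its initial state is fixed. In a call, the state determines two points. For each such point $x$ the program learns $z(x)$, and the exact values of $f$, $g_i$ and $\nabla g_i$ at $x$ and at $z(x)$. It then replaces its memory by any function of the state and these data. After at most $q$ calls it outputs a point determined by its state. The program may be designed for the family, and computation within a call is free.

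In the *pebble game* on a directed acyclic graph, a pebble may be placed on a node whose immediate predecessors all carry pebbles, and may be removed at any time. A node is *reached* when it receives a pebble. The following results sharpen those of Hopcroft, Paul and Valiant [9]. Logarithms are to base 2.

**Theorem 1** (Paul, Tarjan and Celoni [14] for (a); Lengauer and Tarjan [11] for (b) and (c)). *There are constants $C_0$ and $C_d$ such that the following hold for large $N$.*

*(a) Some acyclic graph with at most $N$ nodes and indegree at most 2 has a node which cannot be reached with fewer than $N/(C_0\log N)$ pebbles.*

*(b) If $C_0\le r\le(\log N)/C_0$, some such graph has a node which cannot be reached with $N/r$ pebbles in fewer than $2^{2^{r/C_0}}$ placements.*

*(c) If $1\le r\le(\log N)/C_d$, every node of an acyclic graph with at most $N$ nodes and indegree at most $d$ can be reached with $N/r$ pebbles in at most $N\,2^{2^{C_dr}}$ placements.*

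## 3. An example

The example makes the cuts depend on one another according to an arbitrary graph. The feasible set is nearly a prism, and a cut carries information in a small tilt. Almost horizontal cuts, called roofs, are laid one below another, so that the latest roof meets every vertical edge not yet used. Vertical cuts, called walls, hold information until a later roof collects it. In this way a nonplanar graph can be realized in three dimensions.

**The schedule.** Let $\Gamma$ be an acyclic graph with at most $N$ nodes and indegree at most 2. Order its nodes topologically, and call the last one the *target*. For each node $v$ in turn, list the following *items*:

1. for each edge $e$ entering $v$, a roof $J_e$ followed by a roof $R_e$;
2. a roof $R_v$;
3. for each edge $e$ leaving $v$, a wall $W_e$.

Every item except the first has the last preceding roof as a *parent*. The roof $J_e$ has $W_e$ as a second parent. The $J_e$ are called *joining items* and all others *table items*. There are at most $7N$ items, of which at most $5N$ are table items. The last item is the roof of the target, and is denoted by $*$.

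**The unperturbed problem.** Write $x=(y,t)$ with $y\in\mathbb R^2$. Let $L$ be a power of 2 with $5N<L\le10N$, and put
$$\theta=\frac1{20L^2},\qquad\sigma=\frac{\theta}{10},\qquad S^0=[-1,1]^2\times[-2,\sigma],\qquad p=(0,0,-1).$$
Let $\Pi$ be the part of $[-1,1]^2$ in which
$$\pi_\alpha(y)=\alpha y_1+(1-\alpha^2)y_2\le1,\qquad\alpha=0,\tfrac1L,\dots,1 .$$
The values $\alpha=0,1$ give sides of the square. Since
$$\pi_\alpha(2\xi,1)=1+\xi^2-(\alpha-\xi)^2,\tag{1}$$
the *marked point* $(2\alpha,1)/(1+\alpha^2)$ lies on side $\alpha$ and on no other side. The $L$ vertices where consecutive sides $\alpha$, $\alpha+1/L$ meet are called *ports*. Give each table item $w$ its own port $y_w$, give $J_e$ the port of $W_e$, and keep one spare port.

Let $D_w(y)$ be the average of the two slacks $1-\pi_\alpha(y)$ which vanish at $y_w$. Then $D_w(0)=1$ and $0\le D_w\le3$ on $\Pi$. At the two neighboring marked points, $D_w\ge1/(4L^2)>3\theta$. Hence the *corner* $\{y\in\Pi:D_w(y)\le3\theta\}$ is a triangle in the open first quadrant. It contains no marked point and no other port, and corners at different ports are disjoint. The cut of item $w$ is $c_w\le0$, where
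$$c_w=\theta-D_w(y)\quad\text{for a wall},\qquad c_w=t-\sigma^{i+1}\bigl(D_w(y)-2\theta\bigr)\quad\text{for the $i$th roof}.$$

Over $\Pi$, the $i$th roof has height between $-2\theta\sigma^{i+1}$ and $3\sigma^{i+1}$. Outside its corner its height exceeds $\theta\sigma^{i+1}$. Therefore, over a point outside the corners of the roofs already laid, the latest roof is strictly lower than all earlier roofs and the top of $S^0$, and its height is positive.

The intended run has $K\le17N-1$ cuts. Its iterates $\bar x^j$ are as follows.

First the $L-1$ missing sides of $\Pi$ are added by bisection. If $\alpha$ and $\alpha'$ are consecutive sides of the current polygon with $\alpha'-\alpha>1/L$, and they meet at $y$, the iterate is $(y,-2)$ and the cut is side $(\alpha+\alpha')/2$.

Then the items are added in order. For a table item put $\bar y_w=y_w$. For $w=J_e$ let $\bar y_w$ be an endpoint of the segment $\Pi\cap\{D_w=\theta\}$. The iterate for $w$, also written $\bar x_w$, is the highest point of the current polytope over $\bar y_w$.

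Let $P_j$ be the polytope after $j$ cuts. Let $\bar x^+$ and $\bar x^-$ be the highest and lowest points of $P_K$ over the spare port. They are more than 2 apart. The facets of $S^0$ and the sides of $\Pi$ will be called *fixed* constraints.

**Lemma 1.** *(a) The point $\bar x^j$ is a vertex of $P_{j-1}$ at which exactly three constraints bind. For an item, these are its parents and fixed constraints. Likewise $\bar x^+$ is defined by $*$ and two sides, and $\bar x^-$ by three fixed constraints.*

*(b) The segment from $p$ to $\bar x^j$ leaves $P_K$ at a point $\bar z^j\ne\bar x^j$ where only the $j$th cut binds.*

*(c) There is a concave piecewise linear $f$ whose only minimizer on $P_{j-1}$ is $\bar x^j$ for $j\le K$, and whose minimizers on $P_K$ are $\bar x^+$ and $\bar x^-$. Near each of these points, $f$ is a constant plus a positive multiple of the sum of the three slacks.*

**Proof.** No roof preceding an item has the port of that item. Part (a) therefore follows from the comparison of heights above, which also shows that $\bar x_w=(\bar y_w,\bar t)$ with $0<\bar t\le\sigma$.

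For a bisection step, (1) shows that the segment leaves $P_K$ over a marked point, at a height between $-2$ and $-1$. This gives (b) for these steps.

For an item $w$, the segment consists of the points $(\tau\bar y_w,\,-1+\tau(1+\bar t))$ with $0\le\tau\le1$. For $\tau<1$ they satisfy all fixed constraints strictly. If $w$ is a wall, $c_w$ vanishes at $\tau=1-\theta$. This point lies over the corner of $w$ at height at most $\sigma-\theta$, so no roof or other wall binds there.

If $w$ is a roof, then $c_w>0$ at $\tau=1$. At $\tau=1-2\sigma$ the height is below $-\sigma$, so $c_w<0$. At the zero between these values,
$$D_w(\bar y_w)<D_w(\tau\bar y_w)<D_w(\bar y_w)+2\sigma<2\theta .$$
The point thus has negative height and lies over the corner of $w$, where all other roofs have positive height. A wall shares this corner only if $w=J_e$. In that case $D_w(\bar y_w)=\theta$, so the wall is satisfied strictly. This proves (b).

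Let $E_j$ and $E_\pm$ be the sums of the three slacks vanishing at $\bar x^j$ and $\bar x^\pm$. On $P_{j-1}$ the function $E_j$ is nonnegative and vanishes only at $\bar x^j$, which by (b) is not in $P_j$. Choose $0<\beta\le1$ with $E_j\ge2\beta$ on $P_j$ for all $j$. Let $C\ge1$ bound all $|E_j-\beta|$ and $|E_\pm-\beta|$ on $S^0$, put $\lambda=\beta/(2C)$, and define
$$f=\min\bigl\{\lambda(E_1-\beta),\ \dots,\ \lambda^K(E_K-\beta),\ \lambda^{K+1}(E_+-\beta),\ \lambda^{K+1}(E_--\beta)\bigr\}.$$
On $P_{j-1}$ the terms before the $j$th are positive, and those after it are at least $-\lambda^j\beta/2$. The $j$th term has minimum $-\lambda^j\beta$, attained only at $\bar x^j$. On $P_K$ only the last two terms can be negative, and they attain the same minimum at $\bar x^+$ and $\bar x^-$ respectively. This proves (c). ∎

Fix this $f$. Fix $\varepsilon>0$ smaller than all the numbers $|\bar x^j-\bar z^j|$ and $\min_{P_K}f-f(\bar x^j)$.

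**Labels and tables.** Let $A=\{\pm1,\pm3,\dots,\pm(2^b-1)\}$, a set of $2^b$ *labels*. The *inputs* of $R_e$ are the two parents of $J_e$. The inputs of any other item are its parents. All inputs are table items, so this defines an acyclic graph $\Gamma'$ on the table items.

An *address* of $w$ is an assignment of labels to its inputs. A *table* $H$ assigns a label $H(w,s)$ to every *entry* $(w,s)$, where $w$ is a table item and $s$ is an address of $w$. Given $H$, define recursively
$$a_w=H(w,s_w),$$
where $s_w$ assigns to each input $u$ of $w$ its label $a_u$. The address $s_w$ of a joining item is defined in the same way. For a table item, $(w,s_w)$ is its *true entry*.

**The perturbed problems.** Positive parameters $\delta,\gamma,\nu,\mu,\rho$ are chosen in this order. Each is sufficiently small given the earlier ones, and none depends on $H$.

For a table item $w$ let $\eta_w(y,t)=\det(y_w,y)$. This function vanishes on the vertical plane through $p$ and the port of $w$. The line through $0$ and $y_w$ meets the boundary of $\Pi$ in the first quadrant only at $y_w$. Hence
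$$\eta_u(\bar x_w)\ne0\ \text{ if the table item $u$ is a parent of $w$},\qquad\eta_*(\bar x^+)\ne0.\tag{2}$$

The *ideal cut* of a table item $w$ with label $a$ is $c_w+\delta a\eta_w$. The ideal cut of a joining item with address $s$ is $c_w+\nu T_{w,s}$, with $T_{w,s}$ defined next.

Replace the parents of $w$ by the ideal cuts which the address $s$ specifies. (The items $R_e$ and $J_e$ have the same addresses.) The vertex $\bar x_w$ then moves to a point $x_{w,s}$. Let $z_{w,s}$ be the point where the line through $p$ and $x_{w,s}$ meets the plane $c_w=0$. Number the addresses by distinct integers $\iota(s)\in[1,4^b]$, and define the affine functions
$$T_{w,s}(x)=|x|^2-|x-z_{w,s}|^2+\begin{cases}\gamma\,\iota(s)&\text{for a joining item,}\\0&\text{for a table item.}\end{cases}$$
The definition is not circular, because the parents of a joining item are table items.

For each $w$ the points $z_{w,s}$ are distinct. To see this, suppose first that the parents of $w$ are table items. A point with $\eta_u\neq0$ lies on at most one of the planes $c_u+\delta a\eta_u=0$, so by (2) the $x_{w,s}$ are distinct. If instead $w=R_e$, the height of $x_{w,s}$ differs from that of $\bar x_w$ by $-\nu T_{J_e,s}(\bar x_w)+O(\nu^2)$. The numbers $T_{J_e,s}(\bar x_w)$ are distinct for small $\gamma>0$, so the $x_{w,s}$ are again distinct. In both cases they lie on a fixed side plane, on which projection from $p$ is injective. Consequently,
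$$T_{w,s}(z_{w,s})>T_{w,s'}(z_{w,s})\qquad\text{for }s'\ne s.\tag{3}$$

Given $H$, let $G$ be the maximum of the fixed constraint functions and of the following *pieces*, taken over all $w$ and $s$:
$$\begin{aligned}
\ell_{w,s}&=c_w+\nu T_{w,s}&&\text{(joining items)},\\
\ell_{w,s}&=c_w+\delta H(w,s)\,\eta_w+\mu T_{w,s}&&\text{(table items)},\\
\ell^\pm_{w,s}&=c_w\pm\delta2^b\eta_w+\mu T_{w,s}-\mu^2&&\text{(table items)}.
\end{aligned}$$
The pieces $\ell^\pm_{w,s}$ do not depend on $H$. Their purpose is to prevent one call from revealing much of the table.

Finally, let $g$ be the convolution of $G$ with an even $C^\infty$ probability density supported in the ball of radius $\rho$. Then $g$ is convex and smooth, and $G\le g\le G+O(\rho)$. Moreover $g(x)=G(x)$ whenever $G$ is affine on the ball of radius $\rho$ about $x$. Problem $\mathrm P_H$ is to minimize $f$ subject to $g\le0$. Its feasible set lies in $S^0$, and $g(p)<0$.

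Three further lemmas lead to the lower bound.

**Lemma 2.** *On $\mathrm P_H$ the algorithm has no ties and makes $K$ cuts: the missing sides of $\Pi$, followed by $\ell_{w,s_w}\le0$ for each item $w$. Its answer is within $1/4$ of $\bar x^+$ for one sign of $a_*$, and equals $\bar x^-$ for the other.*

**Proof.** Consider first the polytope $\{G\le0\}$, with each affine function treated as a separate constraint. All pieces of item $w$ tend to $c_w$ as the parameters tend to zero.

Suppose the first $j-1$ cuts are as claimed, where $j\le K$. Since $p$ is interior, $S^{j-1}$ is close to $P_{j-1}$, so all minimizers of $f$ on it are close to $\bar x^j$. By Lemma 1(a) and (c), the problem near that point is a linear program with three constraints and strictly positive multipliers. Hence the unique minimizer $x^j$ is the intersection of the three perturbed planes. By Lemma 1(b), only pieces of the $j$th cut can bind at $z^j$. By the choice of $\varepsilon$, neither stopping test succeeds. This settles the bisection steps.

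For an item $w$, the cuts of the parents differ from the ideal cuts by $O(\mu)$. Thus $x^j=x_{w,s_w}+O(\mu)$. If $w$ is a joining item, then $z^j=z_{w,s_w}+O(\nu+\mu)$, and by (3) only $\ell_{w,s_w}$ binds there.

If $w$ is a table item, then $x^j$ lies exactly over $y_w$, so $\eta_w$ vanishes on $[p,x^j]$. The labels therefore play no part in deciding which piece of $w$ is largest on this segment. We have $z^j=z_{w,s_w}+O(\mu)$, and each $\ell^\pm_{w,s}$ equals $\ell_{w,s}-\mu^2$ there. By (3), again only $\ell_{w,s_w}$ binds.

At step $K+1$ the candidates are $\bar x^-$ and the perturbed vertex $x^+$ near $\bar x^+$. The latter moves vertically, so
$$f(x^+)-f(\bar x^-)=\lambda^{K+1}\bigl(\delta a_*\eta_*(\bar x^+)+O(\mu)\bigr).$$
By (2), the sign of $a_*$ decides between them. Since $\bar x^\pm\in P_K$, the distance $|x^{K+1}-z^{K+1}|$ tends to zero with the parameters, and the algorithm stops.

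There are finitely many tables, and $G$ is affine near each $z^j$ with $j\le K$. For small $\rho$, replacing $G$ by $g$ therefore changes none of these points or cuts. It moves $z^{K+1}$ by $O(\rho)$, so the algorithm still stops at that step. ∎

**Lemma 3.** *For each point $x$ there is a set of at most $20N$ entries, chosen independently of $H$, whose labels determine everything a call reveals about $x$.*

**Proof.** For a table item $w$, the points $z_{w,s}$ lie on the line $c_w=\eta_w=0$. If three of them satisfy $z_2=\tau z_1+(1-\tau)z_3$ with $0<\tau<1$, the corresponding functions satisfy
$$T_2-\tau T_1-(1-\tau)T_3=\tau(1-\tau)|z_1-z_3|^2 .$$
These positive constants do not depend on $\mu$, so we may assume that they all exceed $3\mu$. Call $(w,s)$ *relevant at $x$* if
$$T_{w,s}(x)\ge\max_{s'}T_{w,s'}(x)-3\mu .$$
At most two entries of each table item are relevant at any point, and hence at most $10N$ in all.

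Since $|z_{w,s}|<3$, each $T_{w,s}$ has Lipschitz constant at most 6. Let $(w,s)$ be irrelevant at $x$, and let $s'$ attain the maximum. On the ball of radius $\mu/6$ about $x$ we then have $T_{w,s}<T_{w,s'}-\mu$, and therefore
$$\ell_{w,s}<\max\{\ell^+_{w,s'},\ell^-_{w,s'}\}.$$
Thus the relevant entries determine $G$ on this ball. For $\rho<\mu/12$ they determine $g$ on the ball of radius $\mu/12$. In particular they determine $g(x)$ and $\nabla g(x)$.

It remains to treat $z(x)$ when $g(x)>0$. Let $G^0$ be defined like $G$, but without the pieces $\ell_{w,s}$ of the table items. Then $G^0$ is independent of $H$, $G^0(p)\le-\frac12$, and $G^0\le g\le G^0+2\mu^2$ for small $\rho$. Let $z^0$ be the zero of $G^0$ on the ray from $p$ through $x$. Since $|z^0-p|<2$, convexity places the zero of $g$ on this ray within $8\mu^2<\mu/12$ of $z^0$. The entries relevant at $z^0$ therefore determine $z(x)$ and $\nabla g(z(x))$. The objective does not depend on $H$. ∎

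The next lemma extracts a pebbling from a program. Its method comes from cryptography; see Dwork, Naor and Wee [3], Dziembowski, Kazana and Wichs [4], and Alwen and Serbinenko [1].

**Lemma 4.** *Let $17N\le k$, $q\ge k^3$ and $2^b\ge q^4$. Suppose a program with $M$ bits and $q$ calls outputs a point within $1/2$ of the answer on $\mathrm P_H$ for at least two thirds of the tables $H$. Put $h=\lceil2M/b\rceil+1$. Then the target of $\Gamma$ can be reached with $4h$ pebbles in at most $kq$ placements.*

**Proof.** By Lemma 3, each call may be regarded as reading a list of at most $8k$ entries, determined by the state. Let $H$ be uniformly random. Say that a call *names* $u$ if it reads an entry $(w,s)$ such that $u$ is an input of $w$ and $s$ assigns $a_u$ to $u$.

Fix a state and a set $U$ of table items. For each $u\in U$, fix a later call $i_u$ and a position in its list. Let $\mathcal E$ be the event that, when the program is started from this state, the following hold for each $u\in U$:

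- call $i_u$ is the first to name $u$, and does so at the given position;
- no earlier call reads the true entry of $u$.

We claim that
$$\Pr(\mathcal E)\le2^{-b|U|}.\tag{4}$$

A uniform table can be generated by drawing independent uniform labels $a_w$ and a uniform background table, and then overwriting each entry $(w,s_w)$ with $a_w$. Fix the background and the labels outside $U$. It suffices to show that at most one choice of labels on $U$ gives $\mathcal E$.

Suppose two choices do. Let $U'$ be the set on which they differ, and let $i$ be the least $i_u$ with $u\in U'$. By induction, the calls before $i$ read the same entries and obtain the same labels in both runs. Indeed, an entry which is true in neither run has its background label. If an entry $(w,s)$ is true in one run, no input of $w$ lies in $U'$, since that input would be named too early. The entry is then true in both runs, and $w\notin U'$, since otherwise its true entry would be read too early. So the labels agree. It follows that call $i$ reads the same list in both runs. This forces the two choices to agree at a member of $U'$, a contradiction, and (4) follows.

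Now consider the actual run. Let $V_i$ be the set of items whose true entries are read in call $i$. Let $U_i$ be the set of $u$ for which, for some $i'>i$, the item $u$ is an input of a member of $V_{i'}$ and lies in none of $V_{i+1},\dots,V_{i'-1}$.

If $|U_i|\ge h$, an event $\mathcal E$ with $|U|=h$ occurs. There are at most $q2^M$ states from which a call can be made. There are at most $8k^2q\le q^2\le2^{b/2}$ choices of an item, a call and a position. By (4),
$$\Pr(\text{some }|U_i|\ge h)\le q\,2^{M}2^{-bh/2}\le1/q,\qquad\Pr(U_0\ne\emptyset)\le2^{-b/2}\le1/q .$$

If the true entry of $*$ is never read, changing its sign leaves the run of the program unchanged. By Lemma 2 it moves the answer by more than 1. The program is therefore correct on at most half of such tables, so it reads this entry with probability at least $1/6>2/q$. Hence there is a table for which this entry is read, $U_0=\emptyset$, and all $|U_i|<h$.

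By definition, the inputs of members of $V_i$ lie in $U_{i-1}$, and $U_i\subseteq U_{i-1}\cup V_i$. We may therefore pass from pebbles on $U_{i-1}$ to pebbles on $U_i$, first placing the new ones and then removing the old. We also pebble $*$ when it first lies in $V_i$. This reaches $*$ in $\Gamma'$ with $2h$ pebbles and at most $kq$ placements.

To return to $\Gamma$, let a pebble on $R_v$ stand for $v$, and a pebble on $W_e$ for the tail of $e$. Let a pebble on $R_e$ stand for the tail of $e$ and, if $e$ is the second edge entering its head, also for the tail of the first. A placement on $W_e$ or $R_e$ represents no new node. A placement on $R_v$ occurs only when all predecessors of $v$ are represented. We obtain a legal pebbling of $\Gamma$ with at most $4h$ pebbles and no more placements. ∎

From now on, write $\Lambda=\min\{\log\log q,\ \log k\}$.

**Theorem 2.** *There is a constant $c>0$ with the following property. Let $k$ be sufficiently large and let $k^3\le q\le2^{B/20}$. Then there is a finite family of problems in $\mathbb R^3$ of length $k$ and word size $B$, each with a single $C^\infty$ constraint, such that every program with $M$ bits and $q$ calls which comes within $1/2$ of the answer on two thirds of the family satisfies*
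$$M\ge c\,Bk/\Lambda .$$

**Proof.** Put $N=\lfloor k/17\rfloor$, $b=\lfloor B/4\rfloor$ and $r=C_0(\log\log q+2)$. Then $2^b\ge q^4$.

If $r\le(\log N)/C_0$, take $\Gamma$ from Theorem 1(b), noting that $2^{2^{r/C_0}}=q^4>kq$ and $r=O(\Lambda)$. Otherwise $\log N=O(\Lambda)$, and we take $\Gamma$ from Theorem 1(a). Delete all nodes following the distinguished one in a topological order. In either case, reaching the target within $kq$ placements requires $\Omega(k/\Lambda)$ pebbles.

By Lemma 2, the problems $\mathrm P_H$ form a family of length $k$. A cut is specified by its step, an address and a label, so there are at most $k2^{3b}\le2^B$ possible cuts. Lemma 4 gives $\lceil2M/b\rceil+1=\Omega(k/\Lambda)$, and the bound follows. ∎

The same bound holds for randomized programs which succeed with probability $2/3$, as is seen by fixing their random choices.

**Remark.** Word size measures the name of a cut, but the coefficients can also be kept short. The unperturbed cuts, $f$ and $\varepsilon$ can be taken rational, with $O(k^3)$ bits per coefficient. The conditions needed of $\delta,\gamma,\nu,\mu$ are decided by the signs of polynomials in these parameters. Each polynomial involves boundedly many planes, so it has bounded degree and coefficients of $O(B+k^3)$ bits. For a large absolute constant $C$, all of them take their limiting signs at
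$$\delta=2^{-C(B+k^3)},\qquad\gamma=\delta^C,\qquad\nu=\gamma^C,\qquad\mu=\nu^C.$$
The cuts then have rational coefficients of $O(B+k^3)$ bits. For $B\ge k^3$, word size thus bounds ordinary encoding length up to a constant factor.

## 4. Computational considerations

The lower bound is attained by remembering where each cut came from instead of the cut itself.

**Theorem 3.** *Fix $n$. Let $k$ be sufficiently large and let $q\ge k^{2n+8}$. For every family in $\mathbb R^n$ of length $k$ and word size $B$, some program with $O(Bk/\Lambda+k\log k)$ bits and $q$ calls outputs the exact answer.*

**Proof.** For each completed step $j$, record the indices of $n$ independent constraints binding at $x^j$. These records take $O(k\log k)$ bits. They define an acyclic graph on the cuts, of indegree at most $n$. When the predecessors of a cut are in memory, one call regenerates it.

Apply Theorem 1(c) with $r=(\Lambda-1)/C_n$. Any cut already made can then be regenerated with $O(k/\Lambda)$ cuts in memory, in at most $k\,2^{2^{\Lambda-1}}\le k\sqrt q$ calls. The sequence of moves is a function of the records, and a counter of $O(k)$ bits suffices to follow it.

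To perform the next step, run through all sets of $n$ constraints and regenerate their members. If they meet in a single point, test that point against the remaining constraints, regenerated one at a time. If it passes, compare it in one call with the best vertex found so far. The best vertex and the iterate which gave the current upper bound are each kept as $n$ constraints. One more call updates the bound and performs the stopping tests.

There are $O(k^{n+2})$ regenerations in all. The number of calls is thus $O(k^{n+3}\sqrt q)$, which is at most $q$ for large $k$. ∎

For $n=3$, $B\ge\log^2k$ and $k^{14}\le q\le2^{B/20}$, Theorems 2 and 3 show that the worst-case storage is $\Theta(Bk/\Lambda)$. In the plane the growth can be avoided altogether.

**Theorem 4.** *For every family in $\mathbb R^2$ of length $k$ and word size $B$, some program with $O(B)$ bits and $O(k^3)$ calls outputs the exact answer.*

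**Proof.** Only one constraint binds at $z^j$, so the $j$th cut is the only line supporting $S$ there. Hence $z^j$ lies in the relative interior of an edge of every later polygon. The points $z^1,\dots,z^j$ divide the boundary of $S^j$ into arcs.

The next cut removes a connected part of the boundary which contains no point of $S$. It therefore changes just one arc, and replaces it by two. The arcs thus form a tree whose root is the boundary of $S^0$. Each other arc consists of parts of the cuts at its two ends and of sides of $S^0$. It can be stored in $O(B)$ bits, together with the two iterates which produced those cuts.

A unique minimizing vertex of a concave function is its unique minimizer on the polygon. Hence the values $f(x^j)$ increase strictly. Consequently, an arc created in the first $j$ steps has been split in those steps exactly when the least value of $f$ on its vertices is at most $f(x^j)$. In that case it was split by the cut generated from the vertex of least value.

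Knowing $x^j$, we can therefore descend from the root to the arc of $S^j$ which begins in a given direction from $p$. This takes $O(k)$ calls and $O(B)$ bits. Visiting these arcs in cyclic order, starting from the direction of $x^1$, finds $x^{j+1}$ in $O(k^2)$ calls. The upper bound and the stopping tests are handled as in Theorem 3. ∎

The saving proposed in [8, Section 4] concerns vertices: those whose values exceed the current upper bound are discarded. It needs care when combined with the rule, given in the same section, that new vertices are generated from those which the cut removes. If only stored vertices are used for this purpose, the optimum can be lost. Consider
$$\begin{aligned}\text{minimize}\quad&-(x_1-x_2+1)^2\\ \text{subject to}\quad&x_1+2x_2\ge28,\quad3x_1+8x_2\le110,\quad x_1+x_2\le20 .\end{aligned}$$
Take $p=(10,9.5)$ and the enclosing simplex suggested in [8], whose vertices are $(0,0)$, $(20,0)$ and $(0,20)$. The origin is discarded, since $f(0,0)=-1>-2.25=f(p)$.

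The first cut is $x_1+2x_2\ge28$. It removes $(20,0)$, which yields $(12,8)$. It also removes the origin, which would have yielded $(0,14)$. The second cut is $3x_1+8x_2\le110$. It removes $(0,20)$, which yields $(10,10)$. It also removes the missing vertex $(0,14)$, which would have yielded $(2,13)$. The procedure then stops at the feasible point $(12,8)$ with value $-25$, whereas the minimum is $-100$ at $(2,13)$.

The error is avoided by also examining the edges at stored vertices which survive the cut. By concavity, a new vertex below the bound lies on an edge with an endpoint below the bound. The corrected rule saves vertices but no cuts, so Theorem 2 applies to it.

Two questions remain open: whether the term $k\log k$ in Theorem 3 is needed for very small $B$, and how much storage is needed when more than $2^{B/20}$ calls are allowed.
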